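# Rewriting Timeline-Based Planning Problems with Eager Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In qualitative timeline-based planning, eager synchronization rules admit deterministic automata of singly exponential size, which can serve as arenas for strategy synthesis. Eagerness is a syntactic condition, so a problem that violates it may have the same solution plans as one that meets it. We ask whether this can be decided, with the state variables left unchanged. For eager rules in the revised sense of Della Monica, Montanari, and Sala (2025), we prove that every qualitative problem has a strongest eager consequence and that rewritability is 2EXPSPACE-complete. When a rewriting exists, doubly exponential size is sufficient and sometimes necessary. For the larger class of all disjunction-free qualitative rules, a strongest consequence need not exist and rewritability is undecidable. Both hardness results hold for inputs with a single non-eager rule.

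## 1 Introduction

Timeline-based planning describes a system by the values that its components take over time and by synchronization rules relating those values [1, 2]. When an environment controls some of the components, planning becomes a game, and strategy existence is 2EXPTIME-complete [3]. This cost has prompted the study of restricted rules. *Qualitative* rules, which constrain only the order of events, have a PSPACE-complete plan-existence problem, but the automata behind that result are nondeterministic [4].

Acampora et al. [5] introduced *eager* rules in order to obtain deterministic automata of singly exponential size. Della Monica, Montanari, and Sala [6] corrected the definition by excluding disjunctions, and also changed the conditions on conjunctions. Unless stated otherwise, we use their version.

Whether a problem is eager depends on how it is written. As observed in [5], deleting a redundant atom can make a rule eager. Disjunctions can be redundant too: "$a$ meets $b$, or $a$ is before $b$" is a single inequality. More generally, a rule may become replaceable only in the presence of the other rules. This suggests a question:

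> Given a qualitative planning problem, is there a set of eager rules with exactly the same solution plans?

We keep the state variables fixed, since auxiliary timelines could record guesses about the future, which a controller cannot make.

In this paper, we prove three results.

1. Every qualitative problem has a computable strongest eager consequence, of at most doubly exponential size (Theorem 1).
2. Eager rewritability is 2EXPSPACE-complete, and the doubly exponential size cannot be avoided (Theorem 2 and Corollary 1).
3. Rewritability with arbitrary disjunction-free qualitative rules is undecidable. So is rewritability with the disjunction-free rules that meet the original conditions of [5] (Theorem 3).

Thus the conditions of [6], which were designed to make greedy matching correct, also make rewritability decidable.

To our knowledge, the question has not been considered for timelines. It differs from the maximality question of [5, 6], which asks for larger classes with small automata. Strongest consequences in a tractable language go back to Selman and Kautz [7]. For description logics, Horn rewritability can be undecidable [8], and finite Horn approximations can fail to exist [9]. Technically, the closest work concerns the separation of temporal examples by conjunctive queries [10, 11]. There, the examples are listed explicitly. Here, they form infinite, succinctly described sets, and a pattern must be matched at every trigger token.

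Section 2 fixes the definitions. Section 3 gives a normal form for eager rules, which Section 4 uses to build the strongest eager consequence. Section 5 reduces a separation problem to rewritability. Sections 6 and 7 derive the two lower bounds from that reduction, and Section 8 lists some open questions.

## 2 Background

In this section, we recall qualitative planning and define rewritability.

### 2.1 Plans and Rules

A *state variable* $x$ has a finite domain $V_x$ and a transition function $T_x:V_x\to2^{V_x}$. A *type* is a pair $\theta=(x,v)$ with $v\in V_x$, also written $x=v$.

A *plan* of horizon $h\ge1$ cuts $[0,h]$, for each variable, into consecutive *tokens* with integer endpoints and positive length. Each token has a value, and consecutive values obey $T_x$. We disregard the empty plan. A token of type $\theta$ causes the *events* $\mathit{start}(\theta)$ and $\mathit{end}(\theta)$ at its endpoints. The *event word* of a plan lists the sets of events at the instants $0,\dots,h$. An instant *carries* a set $E$ if all events of $E$ occur at it.

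A *term* is the start $s(a)$ or the end $e(a)$ of a token name $a$. An *atom* has the form $t\lhd t'$, where $t,t'$ are terms and $\lhd\in\{\le,<\}$. A *statement* has the form $\exists a_1[\theta_1]\dots a_n[\theta_n].\,C$, where $C$ is a conjunction of atoms. A *rule* has one of the forms
$$a_0[\theta_0]\to\mathcal E_1\vee\dots\vee\mathcal E_k,\qquad \top\to\mathcal E_1\vee\dots\vee\mathcal E_k,$$
where the $\mathcal E_i$ are statements. The name $a_0$ is the *trigger*. The rule is *disjunction-free* if $k=1$.

A *match* of a statement maps its names, including the trigger, to tokens of the prescribed types so that all atoms hold. Distinct names may share a token. A triggered rule requires, for every token of type $\theta_0$, a match of some $\mathcal E_i$ sending $a_0$ to that token. A triggerless rule requires one match.

A *problem* $P=(SV,S)$ consists of a nonempty finite set of variables and a finite set of rules. Its *solutions* are the plans satisfying $S$. A rule is *valid* in $P$ if every solution satisfies it. All problems in this paper are qualitative in this sense.

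### 2.2 Eager Rules and Rewritability

The *closure* $\hat C$ of a conjunction $C$ ranges over the terms occurring in $C$, among which we count both endpoints of the trigger. It adds $s(a)<e(a)$ whenever both terms occur, and then closes under the laws of $\le$ and $<$. As in [5, 6], closures are assumed to be consistent.

**Definition 1 (Eager rules [6, Definition 3.1]).** A non-trigger name $a$ is *attached* if $\hat C$ equates $s(a)$ with $s(a_0)$ or with $e(a_0)$. A disjunction-free rule is *eager* if every non-trigger name $a$ is attached or meets one of the following conditions, where $t$ ranges over the terms other than $s(a)$ and $e(a)$:

- (L) whenever $s(a)\le t$ is in $\hat C$, so is $e(a)\le t$;
- (R) whenever $t\le e(a)$ is in $\hat C$, so is $t\le s(a)$.

**Definition 2 (Rewritability).** Let $\mathcal F$ be a class of rules. An *$\mathcal F$-rewriting* of $P=(SV,S)$ is a finite set $S'\subseteq\mathcal F$ such that $(SV,S')$ has the same solutions as $P$. A *strongest $\mathcal F$-consequence* of $P$ is a finite set of valid rules from $\mathcal F$ that implies every valid rule from $\mathcal F$.

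### 2.3 NFA Accepting Solution Plans

The next lemma is essentially the automaton construction of [4]. We give a proof for our encoding, using the closure of order constraints under minima (cf. [12]).

A *status* of a statement maps each name to the number of its endpoints already passed: 0, 1, or 2. A *step* on a set of events $\sigma$ updates a status under these conditions:

- a name of type $\theta$ with value 0 may keep it, or may move to 1 if $\mathit{start}(\theta)\in\sigma$;
- a name with value 1 moves to 2 if $\mathit{end}(\theta)\in\sigma$ and stays otherwise, and value 2 is permanent;
- for each atom $t\le t'$ (resp., $t<t'$), if $t'$ is passed after the step, then $t$ is passed after (resp., before) the step.

Matches correspond to the sequences of steps along the event word that lead from the all-0 status to the all-2 status.

**Lemma 1.** The event words of the solutions of $P$ are exactly the words accepted by a nondeterministic finite automaton (NFA) whose states have polynomially many bits. Its initial states, final states, and transitions can be recognized in polynomial time.

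*Proof.* The NFA stores the current values, in order to check that its input encodes a plan. For each statement with $n$ names, it also stores a set of at most $2n+1$ statuses. It requires that:

- only all-0 statuses are present initially, and only all-2 statuses finally;
- in a transition, each old status has a step to a new one, and each new status has a step from an old one;
- whenever a trigger token starts, some statement of its rule has a step between stored statuses that moves $a_0$ from 0 to 1;
- each triggerless rule has a statement whose initial set is nonempty.

In an accepting run, every step between stored statuses extends in both directions to a match. Hence accepted words encode solutions.

Conversely, consider a solution. Tokens of one type are linearly ordered, and both endpoints increase with this order. The pointwise minimum of two matches of a statement is therefore a match. For each trigger token at which the statement can be matched, choose the least match. If one trigger token precedes another, the minimum of their chosen matches is a match for the first. So the chosen matches are linearly ordered, and at each instant their statuses form a chain in $\{0,1,2\}^n$, of size at most $2n+1$. Together with one match for each triggerless rule, they give an accepting run. ∎

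## 3 From Eager Rules to Chains

In this section, we show that an eager rule can only demand sequences of events between points determined by its trigger. This extends the decomposition of eventuality queries into path queries [13].

The *anchors* of a rule are $-\infty$, $+\infty$ and, if the rule has a trigger:

- $s(a_0)$ and $e(a_0)$;
- for each type $\theta$ and each endpoint of $a_0$, the end of the token of type $\theta$ starting at that endpoint.

An anchor of the last kind is undefined if there is no such token.

**Definition 3 (Chain rules).** A *chain rule* of length $k\ge0$ consists of a trigger (or $\top$) and a body
$$\alpha\lhd_0E_1\lhd_1\dots\lhd_{k-1}E_k\lhd_k\beta,$$
where $\alpha\ne+\infty$ and $\beta\ne-\infty$ are anchors and the $E_i$ are nonempty sets of events. The body holds if both anchors are defined and there are instants $p_i$ carrying $E_i$ with $\alpha\lhd_0p_1\lhd_1\dots\lhd_{k-1} p_k\lhd_k\beta$.

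Every chain rule can be written as an eager rule. The anchors need only attached names. Each occurrence of an event gets its own name, of which only one endpoint is mentioned, so (L) or (R) holds vacuously.

A chain can be checked by its *earliest match*, which chooses each $p_i$ in turn as small as possible.

**Lemma 2.** Every eager rule is equivalent to a finite set of chain rules with the same trigger and no new types. These can be enumerated in polynomial space.

*Proof.* Fix a plan and, if needed, a trigger token. Each attached name determines a token, whose existence is expressed by a chain of length 0. Assume that these tokens exist. The terms of the trigger and of the attached names are then anchors. Call the other occurring terms *free*.

A *loose match* assigns to each free term an instant at which its event occurs, so that $\hat C$ holds. The two endpoints of a name need not belong to the same token.

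A loose match can be turned into a match, one name at a time. Suppose that both endpoints of $a$ occur and are free. If (L) holds, move $s(a)$ to the start of the token ending at $e(a)$. Since $s(a)<e(a)$, this does not decrease $s(a)$, so atoms $t\lhd s(a)$ remain true. Atoms $s(a)\lhd t$, with $t$ a term of another name, remain true because $e(a)\le t$ is in $\hat C$. Case (R) is symmetric. If only one endpoint of $a$ occurs, take the token with that endpoint.

Now group the free terms that $\hat C$ equates, and label each group by its set of events. The atoms of $\hat C$ give an acyclic graph on the groups. Add arcs for the atoms involving anchors, as well as arcs from $-\infty$ to each group and from each group to $+\infty$. Every path between anchors whose inner vertices are groups defines a chain. A loose match satisfies all these chains.

Conversely, suppose that all these chains hold. Visit the groups in topological order. For each incoming arc of a group, take the least instant that carries the group's label and respects the arc. Assign to the group the greatest of these instants. By induction, each instant considered is produced by the earliest match of a path starting at an anchor. It exists because that path extends to $+\infty$. It respects each arc from the group to an anchor because the path also extends along that arc. We thus obtain a loose match. ∎

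**Lemma 3.** Let $P=(SV,S)$ and $P'=(SV,S')$.

(a) Whether every solution of $P'$ solves $P$ is decidable in space polynomial in $|P'|+2^{|P|}$.

(b) If $S'$ is eager, whether every solution of $P$ solves $P'$ is decidable in space polynomial in $|P|+|P'|$.

*Proof.* By Savitch's theorem, it suffices to guess a counterexample letter by letter.

For (a), run the NFA of $P'$, and guess a rule of $P$ and its trigger token, if any. Maintain all reachable statuses of the rule's statements, allowing $a_0$ to start only at that token. Check that none ends as all-2.

For (b), guess one of the chains given by Lemma 2. Run the NFA of $P$, guess the trigger token, and check that an anchor is undefined or that the earliest match fails. ∎

## 4 A Strongest Eager Consequence

A problem may have arbitrarily long valid chains, because sets joined by $\le$ can share an instant. In this section, we show that chains of exponential length imply all the others.

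Let $N$ be the number of states of the NFA of $P$, let $d$ be the number of events, and put $M=5N+1$. Let $\mathrm{Hull}(P)$ be the set of valid chain rules of length at most $M^d$.

**Lemma 4.** $\mathrm{Hull}(P)$ implies every chain rule valid in $P$.

*Proof.* If a type $\theta$ occurs in no solution, the hull contains the rule with trigger type $\theta$ and body $e(a_0)\le\{\mathit{start}(\theta)\}\le+\infty$. This rule forbids $\theta$, since it fails at the last token of that type. This settles the rules triggered by such types. It also settles the case where $P$ has no solution, since then all types are forbidden.

For any remaining valid chain rule, let $c$ be a shortest valid chain rule that implies it and has the same trigger and anchors $\alpha,\beta$. We bound the length of $c$.

Given a solution and a trigger token, call the instants $s(a_0),e(a_0),\alpha,\beta$ *pinned*. For a triggerless rule, no instant is pinned. Any $5N$ consecutive instants include $N$ consecutive unpinned ones, within which an accepting run has a loop. Deleting the loop gives a shorter solution that retains the trigger token and both anchors.

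In particular, $c$ is matched in a solution with fewer than $5N$ instants. Its strict comparisons therefore cut its sequence of sets into at most $M$ nonempty factors that use only $\le$. It remains to prove the following claim.

*Claim.* If $E_i\le\dots\le E_j$ is a factor of $c$ with union $U$, then it has at most $M^{|U|-1}$ sets.

We use induction on $|U|$, and may assume $i<j$. Replace the factor by the single set $U$. The resulting chain $c'$ implies $c$ and is shorter, so it is not valid. Choose a solution of least horizon, with a trigger token if needed, at which $c'$ fails.

Let $\ell$ be the earliest possible instant of $E_{i-1}$ in a match of the prefix of $c$ up to that set, or $\ell=\alpha$ if $i=1$. Symmetrically, let $r$ be the latest possible instant of $E_{j+1}$ in a match of the suffix, or $r=\beta$ if $E_j$ is last. Let $J$ be the set of instants $p$ with $\ell\lhd_{i-1}p\lhd_jr$. Since $c$ holds, the factor can be matched within $J$. Since $c'$ fails, no instant of $J$ carries $U$.

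If $5N$ instants lay strictly between $\ell$ and $r$, we could delete a loop there. This would preserve the earliest match of the prefix and the latest match of the suffix. Then $c'$ would still fail, contrary to minimality. Hence $|J|\le M$.

A match within $J$ thus splits the factor into at most $M$ factors, each matched at a single instant. Each of them has a nonempty union properly contained in $U$. This is impossible if $|U|=1$. Otherwise, induction gives the bound $M\cdot M^{|U|-2}$. ∎

**Theorem 1.** For every qualitative problem $P$, the set $\mathrm{Hull}(P)$ is a strongest eager consequence. It is computable and has size at most $2^{2^{\mathrm{poly}(|P|)}}$. The problem $P$ has an eager rewriting if and only if $\mathrm{Hull}(P)$ is one, and this can be decided in 2EXPSPACE.

*Proof.* The first assertion follows from Lemmas 2 and 4. Since $M^d=2^{\mathrm{poly}(|P|)}$, there are doubly exponentially many candidate chains, and Lemma 3(b) tests each of them.

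An eager rewriting consists of valid rules, so the hull implies it. Hence a rewriting exists exactly when every plan satisfying the hull solves $P$. Lemma 3(a) decides this in doubly exponential space. ∎

## 5 From Separation to Rewritability

In this section, we give the reduction shared by both lower bounds. The difficulty is that a rewriting may mention every variable, including those that a reduction adds for bookkeeping. The construction makes such variables useless to it.

### 5.1 Signals and Separators

Fix finite sets $W\subseteq D$. A *signal* is a nonempty word $X_0\dots X_{h-1}$ over $2^D$ whose first and last letters are $\emptyset$. The letter $X_p$ occupies the interval $[p,p+1]$. A *pulse* of $y\in D$ is a maximal interval on which $y$ is present. The *frame* is $[0,h]$.

**Definition 4 (Separators).** A *signal rule* is a disjunction-free rule whose trigger ranges over the pulses of some $x\in W$. Each other name ranges over the pulses of some $y\in D$ or denotes the frame. A *separator* for two sets of signals $(A,B)$ is a finite set of signal rules such that every signal of $A$ satisfies all of them and every signal of $B$ violates at least one.

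Repeating a letter of a signal does not affect these rules.

A *generator* is a nondeterministic one-tape Turing machine with a prescribed number of initially blank cells and a write-only output. It prints letters as bit strings of a fixed length, and it generates the outputs of its accepting runs. It is *small* if its number of cells is given in unary.

A triggered disjunction-free rule is *basic* if it has one quantified name $b$ and either says that $b$ and the trigger have the same endpoints, or mentions only one endpoint of $b$. Basic rules are eager. If basic rules make each token of one variable coincide with a token of another, then the two timelines have the same token boundaries.

### 5.2 The Planning Problem

Let $A$ and $B$ be given by small generators, and suppose that every $x\in W$ has a pulse in some signal of $A$. We add the pulse-free signal to $A$, which does not change the separators. The problem $P_{A,B}$ has these variables:

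- $\mathit{mode}$, with values $1,2,3$;
- $\mathit{frame}$, with the three *colours* $\mathit{test},\mathit{idle}_1,\mathit{idle}_2$ as values;
- each $y\in D$, with value $1$ for pulses and two blank values $0_1,0_2$;
- a *shadow* $x'$ of each $x\in W$, whose values are the colours and the blanks;
- *control* variables, described below.

The values of $\mathit{mode}$ and $\mathit{frame}$ have no successors, so these variables have one token each. All other transition functions are unrestricted.

A blank shadow token must coincide with a token of $x$ having the same value. A coloured shadow token must coincide with a token $x=1$, and requires $\mathit{frame}$ to have its colour. All these rules are basic.

The control variables simulate a generator. A one-valued clock cuts time into steps, and the tokens of some Boolean variables coincide with those of the clock. At each step, these variables record a configuration, an output buffer, and the last complete letter $X$, initially $\emptyset$. For each $y\in D$, two flags mark the first steps of the maximal runs with $y\in X$ and with $y\notin X$, respectively.

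The usual tableau encoding describes accepting runs by polynomially many clauses imposed at every step. Their literals concern the current step, the next step, and whether the current step is first or last. For each clause, add a variable whose tokens coincide with those of the clock and whose values are the literals of the clause. Each value enforces its literal by a basic rule, which equates an endpoint of the trigger with:

- the start of a suitable Boolean token, for a literal about the current or next step;
- an endpoint of the mode token, for "first" or "last";
- the opposite endpoint of a clock token, for "not first" or "not last".

Finally, add a Boolean control variable $\tilde y$ for each $y\in D$. Basic rules in both directions make its true and false tokens start exactly at the steps marked by the respective flags. Its true tokens must coincide with tokens $y=1$, and its false tokens with tokens of $y$ having a designated blank value.

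We use three copies of this simulation, on common control variables but with disjoint values. A variable that a copy does not need gets one dummy value in that copy. Each value of copy $i$ requires $\mathit{mode}=i$.

| Copy | Signals generated | Blank value |
|---|---|---|
| 1 | $A$ | $0_1$ |
| 2 | $A$ | $0_2$ |
| 3 | $B$ | $0_1$ |

Let $S_0$ be the set of all these basic rules. Up to repeated letters, the plans satisfying $S_0$ display exactly the signals of $A$ in each of modes 1 and 2, and those of $B$ in mode 3. The colour can be chosen freely. The problem $P_{A,B}$ has one further rule:
$$a_0[\mathit{frame}=\mathit{test}]\to\bigvee_{i=1,2}\exists b[\mathit{mode}=i].\ s(b)=s(a_0).\tag{1}$$

**Lemma 5.** The problem $P_{A,B}$ can be built in polynomial time. Let $\mathcal F$ be a class of disjunction-free rules that contains the basic rules and is closed under changing the types of names. Then $P_{A,B}$ has an $\mathcal F$-rewriting if and only if $(A,B)$ has a separator in $\mathcal F$.

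*Proof.* The time bound is clear from the construction.

*Lift* a signal rule by giving its trigger the type $x'=\mathit{test}$, its other pulse names the types $y=1$, and its frame names the type $\mathit{frame}=\mathit{test}$. On plans satisfying $S_0$, a lifted separator is vacuous for the idle colours. For colour $\mathit{test}$, it holds exactly in modes 1 and 2. It can therefore replace (1).

Conversely, let $S'$ be an $\mathcal F$-rewriting. We use the following observation: if a valid disjunction-free rule is triggerless or has its trigger type in a solution, then all its types occur in that solution.

Consider a rule of $S'$ triggered by $x'=\mathit{test}$. This type occurs in solutions of both modes 1 and 2. The only types they can share are $y=1$, $y'=\mathit{test}$, and $\mathit{frame}=\mathit{test}$. Reading coloured shadows as pulses thus turns the rule into a signal rule true on $A$. Let $T$ be the set of rules so obtained.

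Take a signal of $B$ and a plan $\pi$ that satisfies $S_0$ and displays it with mode 3 and colour $\mathit{test}$. This plan violates some $R\in S'$. We rule out two cases.

- *$R$ is triggerless, or its trigger value is not a colour.* Recolouring $\pi$ with $\mathit{idle}_1$ and with $\mathit{idle}_2$ gives two solutions. By the observation, $R$ mentions no colour. Hence it holds in $\pi$ as well.
- *$R$ is triggered by $\mathit{frame}=\mathit{test}$.* The pulse-free solutions of modes 1 and 2 with this colour share no other type. So $R$ mentions only the frame, and again holds in $\pi$.

Therefore $R$ is triggered by some $x'=\mathit{test}$, and the signal violates a rule of $T$. ∎

## 6 A Matching Lower Bound

In this section, we prove 2EXPSPACE-hardness. Conditions on subsequences let a generator simulate one with exponentially more space, and we apply this simulation twice.

### 6.1 Comparing Sets by Subsequences

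Fix $m\ge1$ and put $Z=l_m\cdots l_1\,o\,r_1\cdots r_m$, a word of distinct letters. Primes denote a disjoint copy of these letters. For bit strings $i$ of length $j-1$ and sets $Y\subseteq\{0,1\}^j$, define
$$c_\varepsilon=o,\qquad c_{0i}=c_i\,r_j,\qquad c_{1i}=l_j\,c_i,\qquad u_j(Y)=u_{j-1}(Y_0)\,r_jl_j\,u_{j-1}(Y_1),$$
where $Y_b=\{i:bi\in Y\}$, $u_0(\{\varepsilon\})=o$, and $u_0(\emptyset)=\varepsilon$. Write $u$ for $u_m$.

The letters $r_j$ and $l_j$ occur once in $u_j(Y)$. By induction, for $i\in\{0,1\}^m$, the word $c_i$ is a subsequence of $u(Y)$ if and only if $i\in Y$. This way of addressing a factor by the separators around it is adapted from [14, Lemma 3.2].

Two letters *conflict* if, for some $j$, one is $l_j$ or $l'_j$ and the other is $r_j$ or $r'_j$. Let $K_m$ consist of $ZZ'$ and, for all conflicting letters $p,q$ with $p$ before $q$ in $ZZ'$, the word
$$(ZZ'\text{ without }p)\,(ZZ'\text{ without }q).$$
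A *common subsequence* of a set of words is a subsequence of all its members.

**Lemma 6.** For $X,Y\subseteq\{0,1\}^m$, the word $u(Y)\,Z'Z\,u'(X)$ contains every common subsequence of $K_m$ if and only if $X\cup Y=\{0,1\}^m$.

*Proof.* A subsequence of $ZZ'$ embeds in the word associated with $p,q$ exactly when it omits $p$ or $q$. The common subsequences of $K_m$ are thus the conflict-free subsequences of $ZZ'$. The maximal ones are the words $c_ic'_i$ with $i\in\{0,1\}^m$.

If $i\in Y$, embed $c_i$ in $u(Y)$ and $c'_i$ in $Z'$. If $i\in X$, embed $c_i$ in $Z$ and $c'_i$ in $u'(X)$. Conversely, take an embedding of $c_ic'_i$. If $c_i$ ends in $u(Y)$, then $i\in Y$. Otherwise it ends in $Z$, so $c'_i$ lies in $u'(X)$ and $i\in X$. ∎

### 6.2 Saturated Words

A *bracketed word* uses letters from an alphabet $\Gamma$ and brackets $[_x$ and $]_x$, for $x\in W$. For each $x$, the brackets delimit disjoint factors, called *$x$-windows*. Windows of different kinds may overlap. Each $x$ comes with a finite nonempty set $K_x\subseteq\Gamma^*$. An $x$-window is *saturated* if it contains every common subsequence of $K_x$. A word is saturated if all its windows are.

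**Lemma 7.** Let $Q$ be a language in 2EXPSPACE. From an input $z$, one can build in polynomial time a small generator of bracketed words, with $|W|=4$, and small generators for the sets $K_x$, such that $z\in Q$ if and only if some generated bracketed word is saturated.

*Proof.* We first transform an arbitrary generator $G$ of bracketed words into a generator $G'$.

The content of a cell of $G$ is its symbol, together with the state if the head is there. We may assume that the numbers of cells and of contents are powers of two. Identify the pairs (cell, content), in lexicographic order, with $\{0,1\}^m$. A configuration is then a subset of $\{0,1\}^m$ with one pair per cell. In particular, inclusion between configurations implies equality.

Add two kinds of windows, numbered 0 and 1, each with its own fresh copy of $K_m$ and of its alphabet. The generator $G'$ prints blocks $1,\dots,T$, where $T$ is guessed. In block $k$, it guesses configurations $C_k$ and $C_k^+$ cell by cell, checking that they are related by a step of $G$. It prints:

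1. an interleaving of $u(C_k^+)$, in copy $k\bmod2$, and $u'(\{0,1\}^m\setminus C_k)$, in the other copy;
2. the letter or bracket, if any, whose printing $G$ completes at this step;
3. the word $Z'Z$, in copy $k\bmod2$.

It checks that $C_1$ is initial and that $C_T^+$ is accepting. For each $k<T$, it encloses blocks $k$ and $k+1$ in a window of kind $k\bmod2$.

Restricted to its own alphabet, this window reads
$$u(C_k^+)\,Z'Z\,u'(\{0,1\}^m\setminus C_{k+1}).$$
By Lemma 6, it is saturated exactly when $C_{k+1}=C_k^+$. Hence the words of $G$ are exactly those obtained by erasing the new symbols from the words of $G'$ whose new windows are saturated. The new symbols do not affect the saturation of old windows. So $G'$ generates a saturated word if and only if $G$ does.

To print $u(Y)$, enumerate the addresses $i$ in lexicographic order. Print $o$ if $i\in Y$. Then, unless $i$ is last, print $r_jl_j$, where $j-1$ is the number of trailing ones of $i$. Thus $G'$ needs only $O(m)$ cells and a buffer for one output letter. Its description can be computed in time polynomial in the description of $G$, the length of the letters, and $\log m$.

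Now let $G_0$ simulate a machine for $Q$ on $z$ and print nothing. It has $2^{2^n}$ cells, with $n$ polynomial in $|z|$. Then $G_0'$ has exponentially many cells, and $G_0''$ has polynomially many. All letters have polynomially many bits. Each of the four sets $K_x$ is a copy of some $K_m$ with $m$ at most exponential, and can be generated with $O(\log m)$ cells. ∎

### 6.3 From Words to Signals

Let $\Gamma\subseteq\{0,1\}^\lambda$ with $\lambda\ge2$, and let $D$ consist of $W$ and of new elements $y_{j,b}$, for $1\le j\le\lambda$ and $b\in\{0,1\}$. The *code* of a bit string $\gamma$ is $\{y_{j,\gamma_j}:1\le j\le\lambda\}$. A *partial code* is a nonempty proper subset of a code.

A bracketed word, possibly with partial codes inserted, yields a signal as follows. Begin with $\emptyset$, and keep the set $O\subseteq W$ of open windows. For a bracket, update $O$ and print it. For a letter with code $Y$, or a partial code $Y$, print $O\cup Y$ and then $O$.

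Given the generators of Lemma 7, let $A$ consist of the signals of the words $[_x\,v\,]_x$, with $x\in W$ and $v\in K_x$. Let $B$ consist of the signals of the generated bracketed words, with arbitrary partial codes inserted. Both sets have small generators of polynomial size.

**Lemma 8.** The pair $(A,B)$ has an eager separator if and only if no generated bracketed word is saturated.

*Proof.* Suppose that none is saturated. For each $x$ and each common subsequence $\gamma_1\dots\gamma_q$ of $K_x$, take the chain $s(a_0)<E_1<\dots<E_q<e(a_0)$ triggered by $x$, where $E_i$ is the set of start events of the code of $\gamma_i$. There are finitely many such rules, and they hold on $A$. Partial codes cannot supply any $E_i$, so every signal of $B$ violates one of them.

Now let $w$ be a saturated generated word, and let $T$ be a finite set of eager signal rules true on $A$. By Lemma 2, we may assume that $T$ consists of chain rules, of length at most some $k$. After every symbol of $w$, insert $k$ copies of a list of all partial codes. We show that the resulting signal of $B$ satisfies $T$.

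Fix a chain of $T$ triggered by $x$ and an $x$-window of $w$. In the signal of $[_x\,v\,]_x$, the start of the frame, the start of $x$, the end of $x$, and the end of the frame occur once each, alone, and in this order. All other events belong to codes and lie strictly inside the pulse of $x$. Hence the finite anchors of the chain are endpoints of the trigger, and its sets of code events form a contiguous, possibly empty, *middle part*. It suffices to match this part strictly inside the window, because every other comparison then has the same outcome as in $A$.

Each set of the middle part consists of the starts, or of the ends, of a code or a partial code. Call it *full* if it comes from a code. Read the middle part from left to right. If the next set is not full, put it aside. If it is full, with letter $\gamma$, cut off the longest factor beginning there that can be matched within the two instants of one occurrence of $\gamma$. Let $\gamma_1,\dots,\gamma_q$ be the letters of these factors.

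Consider a match in the signal of $[_x\,v\,]_x$, for any $v\in K_x$. The first sets of successive factors lie in different letter occurrences, since otherwise the earlier factor could be extended. Thus $\gamma_1\dots\gamma_q$ is a common subsequence of $K_x$, and it embeds in the saturated window.

Match the factors at the occurrences given by this embedding. Match the sets put aside in the padding after the opening bracket and after these occurrences, using one copy of the list for each. This matches the middle part, so $T$ is not a separator. ∎

**Theorem 2.** Deciding whether a qualitative problem has an eager rewriting is 2EXPSPACE-complete. Hardness holds even when all rules are basic except one, which has two disjuncts.

*Proof.* Membership is part of Theorem 1. By Lemmas 5, 7, and 8, the problem $P_{A,B}$ has an eager rewriting if and only if $z\notin Q$. The class 2EXPSPACE is closed under complement. ∎

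**Corollary 1.** There are $\epsilon>0$ and infinitely many problems $P$ that have an eager rewriting, but none of size at most $2^{2^{|P|^\epsilon}}$.

*Proof.* By the space hierarchy theorem, some language $Q$ is decidable in space $2^{2^n}$ but not in space $2^{2^{n/2}}$. For some $c$, our reduction maps all sufficiently long inputs of length $n$ to problems of size at most $n^c$. Put $\epsilon=1/(2c)$.

If the assertion failed, then, apart from finitely many problems, we could decide rewritability of these instances by trying all eager sets of size at most $2^{2^{\sqrt n}}$. By Lemma 3, this would decide $Q$ in space $2^{O(2^{\sqrt n})}$, a contradiction. ∎

## 7 Beyond Eager Rules

A chain moves only forward in time. In contrast, atoms $s(a)<e(b)$, $s(b)<e(c),\dots$ can lead backward through overlapping tokens. In this section, we use the two directions to simulate counters.

Our counter machines have integer counters, initially zero. Each state has either one transition, which adds $\pm1$ to a counter, or two transitions, which are guarded by $c\le0$ and $c>0$ and change no counter. A machine thus has a unique infinite *run*, viewed as a sequence of transitions.

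Whether the run is ultimately periodic is $\Sigma^0_1$-hard. Indeed, take a two-counter machine [15] and replace halting by a loop. After each original instruction, increment a third counter and move its content to a fourth counter and back. If the original machine halts, the new run is ultimately periodic. Otherwise, original instructions occur infinitely often with unbounded gaps, and it is not.

Fix a machine. Let $D$ contain an element $\iota$ and two elements $\tau^1,\tau^2$ for each transition $\tau$. Put $W=\{\iota\}$. The relation $\leadsto$ on $D$ consists of:

- $\iota\leadsto\tau^1$, if $\tau$ leaves the initial state;
- $\tau^1\leadsto\tau^2$;
- $\tau^2\leadsto\rho^1$, if $\rho$ leaves the target of $\tau$.

### 7.1 Tracks and Graph Rules

A *track* consists of a finite integer interval $I$, with least element $\bot$, and a partial map $f_y:I\to I$ for each $y\in D$. Each map is monotone, idempotent, and defined on a nonempty initial segment of $I$. Moreover, $f_\iota$ has exactly one fixed point. A word over $D$ is *safe* if, starting from $\bot$, its maps can all be applied in order.

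The signal of a track has, for every fixed point $q$ of $f_y$, a pulse of $y$ from $2q$ to $2\max f_y^{-1}(q)+1$. We shift times and add an empty letter at both ends. The preimages $f_y^{-1}(q)$ are disjoint intervals, each containing its $q$, so the pulses of $y$ are separated by gaps. If $a$ is any pulse, associated with $p$, and $b$ is the pulse of $y$ associated with $q$, then
$$s(a)\le e(b)\iff s(a)<e(b)\iff f_y(p)\text{ is defined and }f_y(p)\le q.\tag{2}$$

A *graph rule* is given by a finite directed graph with vertex labels in $D$, in which each arc joins equal labels or follows $\leadsto$. The vertices are pulse names, and one vertex labelled $\iota$ is the trigger. An arc from $a$ to $b$ stands for the atom $s(a)<e(b)$.

**Lemma 9.** A graph rule holds on the signal of a track if and only if the label sequence of every finite walk is safe.

*Proof.* Suppose that a match assigns the fixed point $q_a$ to each vertex $a$. By (2) and monotonicity, a walk ending at $a$ is safe and leads to a point at most $q_a$.

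Conversely, suppose that all walks are safe. Let $q_a$ be the greatest point reached by a walk ending at $a$. It is a fixed point of the map for the label of $a$. Extending such a walk by an arc shows, by (2), that the atom of the arc holds. The trigger is sent to the only pulse of $\iota$. ∎

### 7.2 Simulating the Counters

We use tracks with $I=[-2n,2n']$, for arbitrary $n,n'\ge1$. The map $f_\iota$ sends every $p\le0$ to 0 and is undefined elsewhere. Given weights $\omega(\tau)\in\{-1,0,1\}$:

- $f_{\tau^1}$ sends each even $p\ne\bot$ to $\min(p+\omega(\tau),2n')$ and fixes the other points;
- $f_{\tau^2}$ sends each odd $p$ to $p+\omega(\tau)$ and fixes the other points.

These maps are monotone and idempotent. Away from the ends of $I$, the word $\tau^1\tau^2$ moves an even point by $2\omega(\tau)$. We use three families of tracks, in which some domains are restricted.

| Track | Weight $\omega(\tau)$ | Restriction of $f_{\tau^1}$ |
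|---|---|---|
| direct, for counter $c$ | effect of $\tau$ on $c$ | to $p\le0$, if $\tau$ has guard $c\le0$ |
| mirrored, for counter $c$ | opposite of that effect | to $p<0$, if $\tau$ has guard $c>0$ |
| ruler | $1$ | to $p<2n'$, for every $\tau$ |

The restricted maps are still idempotent.

A *shape* is a signal with exactly one pulse of each element of $D$, in which the pulse of $y$ starts before that of $z$ ends whenever $y\leadsto z$. Let $A$ consist of the shapes and of the signals of all direct and mirrored tracks. Let $B$ consist of the signals of all rulers.

Both sets are effectively regular, and hence have small generators. For shapes, an automaton remembers which pulses have started and ended. For tracks, the letters on $[2p,2p+2]$ depend only on the parities and signs of $p$ and $p+1$, and on whether these points are ends of $I$. The parameters $n$ and $n'$ are independent, so no counting is needed.

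**Lemma 10.** If the run of the machine is ultimately periodic, a graph rule separates $(A,B)$. Otherwise, $(A,B)$ has no separator.

*Proof.* We first describe the walks of a graph rule. A walk avoiding the label $\iota$ stays at $\bot$ and is safe on all our tracks. Any other walk begins with that label. By idempotence, we may delete consecutive repetitions of labels. The walk then spells a prefix of $\iota\,\tau_1^1\tau_1^2\tau_2^1\tau_2^2\cdots$, where $\tau_1\tau_2\cdots$ is a path of transitions from the initial state. It is unsafe on a ruler exactly when it begins more than $n'$ transitions.

*Suppose that the run is ultimately periodic.* Take a lasso-shaped graph that spells it in this way. The corresponding rule holds on shapes and fails on all rulers.

Follow the run on a direct track for $c$, and let $\kappa$ be the current value of $c$. By induction, the point reached after each complete transition is even, and it is either $\bot$ or at most $2\kappa$. On a mirrored track, it is either $\bot$ or at most $-2\kappa$. Since the run respects the guards, all the maps applied are defined. By Lemma 9, the rule holds on $A$.

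*Suppose that a separator exists.* Its rules have the same trigger, so we can conjoin them into one rule. Atoms involving the frame have the same truth value under every assignment in every signal. They must be true, and we delete them along with the frame names. The shapes restrict the remaining atoms as follows.

- An atom between two names for the same element of $D$ must hold when both denote the same pulse. It is therefore $s(a)\le s(b)$, $e(a)\le e(b)$, or $s(a)\lhd e(b)$. On tracks, each of these is equivalent to $s(a)<e(b)$.
- Let $a,b$ be names for distinct $y,z\in D$. In the shapes where all pulses share an interval, the starts can be ordered arbitrarily, and so can the ends. This excludes all atoms from $a$ to $b$ except $s(a)\lhd e(b)$. If $y\not\leadsto z$, this atom is excluded too: take the shape in which $z$ ends before $y$ starts and all other pulses cover both.

By (2), the separator is therefore equivalent on tracks to a graph rule. Since it fails on every ruler, its graph has walks from the label $\iota$ with arbitrarily many changes of label. The graph is finite, so one such walk reaches a cycle containing a change of label. Repeating this cycle gives an ultimately periodic infinite path of transitions $\tau_1\tau_2\cdots$.

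Every prefix of this walk is safe on all direct and mirrored tracks. If $n,n'>k$, the points reached on the two tracks for $c$ after $k$ transitions are exactly $2\kappa$ and $-2\kappa$, where $\kappa$ is the total effect of these transitions on $c$. Safety thus forces every guard to hold. Hence the path is the run of the machine. ∎

**Theorem 3.** Deciding whether a qualitative problem has a disjunction-free rewriting is $\Sigma^0_1$-complete, and thus undecidable. The same holds for rewritings by disjunction-free rules that satisfy Conditions 1–3 of [5, Definition 6] for all pairs of distinct names. Hardness holds even when all input rules are basic except one, which has two disjuncts. For both classes, some problem has no strongest consequence.

*Proof.* For membership, enumerate the candidate rewritings and apply Lemma 3(a) in both directions.

Both classes are closed under changing types, and contain all basic rules and graph rules. To check this for the conditions of [5], note that each premise involves both endpoints of a non-trigger name, and compares two starts or two ends of distinct names. The closure of a graph rule contains no such comparison. A basic rule has only one non-trigger name, so Condition 1 does not apply. If it mentions both endpoints of that name, it equates the two starts, as Conditions 2 and 3 require. Hardness now follows from Lemmas 5 and 10.

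Finally, take a machine whose run is not ultimately periodic. The finite paths spelling prefixes of its run are graph rules. As in the proof of Lemma 10, they hold on $A$, and every ruler violates one of them. Their liftings, together with $S_0$, form an infinite set of valid rules defining exactly the solutions of $P_{A,B}$. A strongest consequence would imply them all, and so would be a rewriting. Lemmas 5 and 10 exclude this. ∎

## 8 Conclusions

We showed that membership in the eager fragment of [6], up to equivalence over the same state variables, is 2EXPSPACE-complete. Decidability comes from the chain normal form, which gives every qualitative problem a finite best approximation from above by eager rules. For arbitrary disjunction-free rules, such an approximation may not exist, and rewritability is undecidable.

By Corollary 1, rewriting first does not give an efficient route to synthesis in the worst case. It remains open which natural classes of problems have eager rewritings of polynomial size. Our lower bounds also use an unbounded number of state variables, and we do not know the complexity when this number is fixed.
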